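# A sharp consistency threshold for hypergraph $p$-Laplacian equations in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplified hypergraph $p$-Laplacian equation of Shi and Burger is a fast substitute for hypergraph $p$-Laplacian regularization. This paper determines exactly when it is consistent on the $\varepsilon_n$-ball hypergraph of $n$ random points in an interval, for every $p\ge2$. The threshold is $\varepsilon_n\asymp n^{-3/4}$, strictly between the scales of connectivity and of pointwise consistency. Above it, solutions converge to the solution of a weighted $(2p+1)$-Laplacian equation. At the threshold, the limit is an explicit functional of Brownian motion. Below it, the limit is a step function with random jumps and the fixed-point iteration stalls, although minimizers of the original regularization remain Hölder continuous. The proof rests on a conservation law for the equation.

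## 1. Introduction

A hypergraph records relations among groups of data points. In semi-supervised learning, it is used to extend a few given labels to a function that varies little within each group [1]. Let $H$ have vertex set $V$, hyperedges $e$ of unit weight, and labeled vertices $L\subset V$. Hein et al. [2] introduced the regularization
$$F_H(u)=\sum_e\Big(\max_e u-\min_e u\Big)^p .$$
We write $F_H^{con}$ for its restriction to functions that match the labels. On point clouds in $\mathbb R^d$ with $p>d$, its minimizers converge to those of a weighted $p$-Dirichlet energy [3].

Minimizing $F_H^{con}$ is costly. Shi and Burger [4] replaced the unknown coefficients in its optimality condition by ones and obtained
$$\sum_{e\ni x}\varphi\Big(\max_e u+\min_e u-2u(x)\Big)=0,\quad x\in V\setminus L,\qquad \varphi(t)=|t|^{p-2}t. \tag{1.1}$$
In their one-dimensional experiments, a simple iteration solves (1.1) quickly, and the solutions resemble minimizers of $F_H^{con}$. They left the relation to a continuum equation open.

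Shi [5] later proved that (1.1) with $p=2$ converges to a weighted $(d+4)$-Laplacian equation on $\varepsilon_n$-ball hypergraphs, for $d\ge2$ and slowly decreasing $\varepsilon_n$. As for the game-theoretic graph $p$-Laplacian [6], the proof uses pointwise consistency of the operator. On the line, the pointwise sampling error has order $(n\varepsilon_n^3)^{-1/2}$. Such arguments therefore stop near $\varepsilon_n=n^{-1/3}$, while the hypergraph stays connected down to the scale $(\log n)/n$. In between, the operator contains a large random drift. Calder, Slepčev and Thorpe [7, Remark 2.8] single out this obstacle for the graph Laplacian in dimension $d\ge2$, where energy considerations suggest that it is harmless. Equation (1.1) does not come from an energy.

The aim of this paper is to describe the whole range $(\log n)/n\ll\varepsilon_n\ll1$ in dimension one, for all $p\ge2$ and all positive Lipschitz densities $\rho$. We show that between two consecutive labels the slope of the solution behaves like a multiple of
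$$\rho^{-1/p}e^{\beta_nW},\qquad \beta_n=(n^3\varepsilon_n^4)^{-1/2},\qquad dW=\frac{\sqrt3\,(p+1)}{4p}\,\rho^{-3/2}\,dB,$$
where $B$ is a standard Brownian motion. Consequently, *the solutions have a deterministic limit if and only if $\varepsilon_n\gg n^{-3/4}$* (Theorem 4.1). For $\varepsilon_n\ll n^{-3/4}$, they pass from one label to the next in a single jump, whose position follows the arcsine law when $\rho$ is constant. In that range their energy exceeds the minimum by an unbounded factor, and $e^{o(\beta_n)}$ iterations do not propagate the labels (Theorem 4.3).

Brownian potentials are familiar from Sinai's walk [8], its extension to bounded jumps [9], and its approximation of the Brox diffusion [10]. Those results concern linear equations of bounded range, whereas (1.1) is nonlinear and its hyperedges grow. Our main new tool is a conservation law (Proposition 2.4). It holds exactly in the continuum, and on a point cloud its defect is governed by hyperedges that share an endpoint. This reduces the noise to a counting statistic whose variance can be computed. The required regularity estimates use the compactness method of Avellaneda and Lin [11].

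Section 2 develops the deterministic theory, and Section 3 derives the Brownian potential. Section 4 contains the main theorems, and Section 5 concludes.

## 2. The equation on the line

Throughout, $p\ge2$. In this section $V\subset\mathbb R$ is finite, the radius is $1$, and constants depend only on $p$. Functions on $V$ are extended by linear interpolation.

For $z\in\mathbb R$, let $e_z=V\cap[z-1,z+1]$, with smallest element $l(z)$ and largest element $r(z)$. The hyperedges are the sets $e_z$, $z\in V$, counted with multiplicity as in [3, 5]. For vertices, $x\in e_z$ is equivalent to $z\in e_x$. Thus (1.1) reads
$$\mathcal Lu(x):=\sum_{z\in e_x}\varphi\big(m_u(z)-u(x)\big)=0,\qquad m_u(z)=\tfrac12\Big(\max_{e_z}u+\min_{e_z}u\Big).$$
Let $Tu(x)$ be the unique root $t$ of $\sum_{z\in e_x}\varphi(m_u(z)-t)=0$. The map $T$ is continuous, preserves order, and commutes with $u\mapsto\alpha u+\alpha'$.

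### 2.1. The comparison principle and monotone solutions

The first lemma extends [4, Theorem 2.6] to sub- and supersolutions. The argument there uses $\min u_1-\min u_2\le\min(u_1-u_2)$, which can fail. We use instead the two-step maximization known from the graph $\infty$-Laplacian.

**Lemma 2.1.** *Let the hypergraph be connected and $\emptyset\ne S\subset V$. If $\mathcal Lu\ge0\ge\mathcal Lv$ on $V\setminus S$ and $u\le v$ on $S$, then $u\le v$ on $V$.*

*Proof.* Suppose $c=\max(u-v)>0$. Among the maximizers of $u-v$, let $Z$ be the set where $u$ is largest. Take $x\in Z$, so that $x\notin S$.

On each hyperedge $e\ni x$ we have $m_u-u(x)\le m_v-v(x)$. Since $\mathcal Lu(x)\ge\mathcal Lv(x)$, equality holds. Hence $\max_eu=\max_ev+c$ and $\min_eu=\min_ev+c$. A maximizer of $u$ on $e$ then maximizes $u-v$, so $\max_eu=u(x)$. Now $\mathcal Lu(x)\ge0$ forces $u$, and therefore $v$, to be constant on every $e\ni x$. These hyperedges lie in $Z$. Connectivity gives $Z=V$, a contradiction. ∎

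With Brouwer's theorem, as in [4], this gives a unique solution of (1.1). It lies between the extreme labels. The next lemma reduces arbitrary labels to one nondecreasing solution.

**Lemma 2.2.** *Let the hypergraph be connected, and let $u$ solve (1.1) with labels $y_j$ at vertices $\hat a_1<\dots<\hat a_N$. Let $h$ be nondecreasing, with $\mathcal Lh=0$ on $V\cap[\hat a_1,\hat a_N]$ and $h(\hat a_j)<h(\hat a_{j+1})$. Put*
$$Y=\max_jy_j-\min_jy_j,\quad \omega(x)=h(x+4)-h(x-4),\quad \eta=\max_j\frac{\omega(\hat a_j)+\omega(\hat a_{j+1})}{h(\hat a_{j+1})-h(\hat a_j)}.$$
*Let $\tilde u$ match the labels, be an affine function of $h$ on each $[\hat a_j,\hat a_{j+1}]$, and be constant on the two outer intervals. Then $|u-\tilde u|\le4Y\eta$.*

*Proof.* Fix $a=\hat a_j$ and $\tau=Y\eta$. Let $\kappa_\pm=Y/|h(\hat a_{j\pm1})-h(a)|$. If the neighboring label does not exist, set $\kappa_\pm=0$ and $\hat a_{j\pm1}=\pm\infty$. Define
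$$v=y_j+2\tau\mathbf 1_{V\setminus\{a\}}+\kappa_+(h-h(a))_++\kappa_-(h(a)-h)_+ .$$
Then $v\ge u$ at $a$ and outside $(\hat a_{j-1},\hat a_{j+1})$.

For a vertex $x\in(a,\hat a_{j+1})$, compare $v$ with $\tilde v=y_j+2\tau+\kappa_+(h-h(a))$, which satisfies $\mathcal L\tilde v(x)=0$. The two functions agree at $x$ and on every hyperedge containing $x$ but not $a$. On a hyperedge containing both, $m_v\le y_j+\frac32\tau\le m_{\tilde v}$. Hence $\mathcal Lv(x)\le0$. The same holds to the left of $a$, so $u\le v$ by Lemma 2.1.

Applying this also to $-u$ gives $|u-y_j|\le3\tau$ at vertices within distance $2$ of $\hat a_j$. At these vertices, the adjacent affine functions of $h$ that define $\tilde u$ are within $\tau$ of $y_j$. Since $\mathcal L$ has range $2$, comparison on each interval finishes the proof. ∎

**Definition 2.3.** Let $0<\delta\le1/10$. An interval $I$ is *$\delta$-regular* if for every $x\in I$ there is $\lambda>0$ such that
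$$\big|\#(V\cap J)-\lambda|J|\big|\le\delta\lambda\quad\text{for all intervals }J\subset[x-3,x+3].$$
A *monotone solution on $I$* is a nondecreasing $h$ with $\mathcal Lh=0$ on $V\cap I$ that is constant on no subinterval of $I$ of length $3$. Its local slope is $s_h(x)=\frac14(h(x+2)-h(x-2))$.

Near a $\delta$-regular interval all gaps of $V$ are at most $\delta$. Integration by parts gives
$$\Big|\frac1\lambda\sum_{z\in V\cap J}f(z)-\int_Jf\Big|\le\delta\big(\sup|f|+\operatorname{TV}f\big). \tag{2.1}$$
If $h$ is nondecreasing and $\mathcal Lh(x)=0$ at a vertex of such an interval, then
$$h(x+\tfrac32)-h(x)\le8\big(h(x)-h(x-2)\big), \tag{2.2}$$
and the mirror inequality also holds. To see this, call the two differences $d_1$ and $d_2$. We have $2(m_h(z)-h(x))\ge-d_2$ for all $z\in e_x$, and there are at most $2.1\lambda$ such $z$. The bound improves to $d_1-d_2$ for the at least $0.3\lambda$ vertices in $[x+0.6,x+1]$. Hence $\varphi(d_1-d_2)\le7\varphi(d_2)$, which gives (2.2).

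For a regular open interval $I$, let $h_I$ be the solution with label $-1$ at all vertices to the left of $I$ and $+1$ at all vertices to its right. It is determined by the vertices within distance $3$ of $I$.

The map $T$, with these labels imposed, preserves nondecreasing functions. Indeed, $m_u$ is then nondecreasing, and moving $x$ to the right removes the smallest values $m_u(z)$ and adds the largest ones. Brouwer's theorem shows that $h_I$ is nondecreasing. By (2.2), constancy on a subinterval of length $3$ would spread beyond both ends of $I$. Thus $h_I$ is a monotone solution on $I$.

### 2.2. A conservation law

For nondecreasing $h$, write $m=m_h$ and $R(z)=\frac12\big(h(r(z))-h(l(z))\big)$. At a vertex $x$, define
$$Q(x)=\sum_{z\in e_x}\Big(R(z)^p-|m(z)-h(x)|^p\Big),\qquad D(x)=\sum_{z\in e_x}\varphi'\big(m(z)-h(x)\big).$$

**Proposition 2.4.** *Let $x<x'$ be consecutive vertices with $\mathcal Lh(x)=\mathcal Lh(x')=0$. Put*
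$$G(t)=\sum_{z\in e_x\cap e_{x'}}\varphi(m(z)-t),\quad A^+=\sum_{z\in V:\,r(z)=x}R(z)^{p-1},\quad A^-=\sum_{z\in V:\,l(z)=x'}R(z)^{p-1}.$$
*Then $G(h(x))=A^+$, $G(h(x'))=-A^-$, and*
$$Q(x')-Q(x)=p\int_{h(x)}^{h(x')}G(t)\,dt. \tag{2.3}$$

*Proof.* The vertices in $e_x\setminus e_{x'}$ are exactly those with $r(z)=x$. For them $m(z)-h(x)=-R(z)$, so they contribute $-A^+$ to $\mathcal Lh(x)$ and nothing to $Q(x)$. Likewise, $e_{x'}\setminus e_x$ contributes $A^-$ to $\mathcal Lh(x')$ and nothing to $Q(x')$. Both values of $Q$ are therefore sums over $e_x\cap e_{x'}$. Differentiating $-|m(z)-t|^p$ gives (2.3). ∎

In the continuum $Q$ is exactly constant. This yields a Liouville theorem.

**Lemma 2.5.** *Let $u:\mathbb R\to\mathbb R$ be continuous and nondecreasing, and let $m(z)=\frac12(u(z+1)+u(z-1))$. If*
$$\int_{x-1}^{x+1}\varphi(m(z)-u(x))\,dz=0\quad\text{for all }x, \tag{2.4}$$
*then $u$ is affine.*

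*Proof.* Inequality (2.2) holds with the same proof. Thus $s_u>0$ everywhere unless $u$ is constant. Let $\mathcal U$ be the set of solutions with $u(0)=0$ and $s_u(0)=1$.

By (2.2) and Helly's theorem, every sequence in $\mathcal U$ has a pointwise convergent subsequence $u_i$. If $x_i\to x$, then $u_i(x_i)$ converges to the unique root $t(x)$ of $\int_{x-1}^{x+1}\varphi(m-t)=0$, where $m$ belongs to the limit. This root is continuous in $x$. The convergence is therefore locally uniform, and $\mathcal U$ is compact.

Put $R(z)=\frac12(u(z+1)-u(z-1))$. Since $m(x+1)-m(x-1)=2s_u(x)>0$, the implicit function theorem gives $u\in C^1$ and
$$u'(x)=\frac{R(x+1)^{p-1}+R(x-1)^{p-1}}{\int_{x-1}^{x+1}\varphi'(m(z)-u(x))\,dz}>0 .$$
The quantity $\bar Q=\int_{x-1}^{x+1}(R^p-|m-u(x)|^p)\,dz$ is positive. It does not depend on $x$, by (2.4) and because its integrand vanishes at $z=x\pm1$.

The functional $u'(0)^p/\bar Q$ is continuous on $\mathcal U$, so it has a maximizer $u_*$. Comparing $u_*$ with its normalized translates shows that $u_*'$ has a global maximum at $0$. Now substitute $z=x+t$ in (2.4) and differentiate. This expresses $u'(x)$ as an average of $\frac12(u'(z+1)+u'(z-1))$ over $|z-x|\le1$, with an almost everywhere positive weight. Hence $u_*'$ is constant and $u_*(x)=x$.

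The same argument applies to a minimizer, so the functional is constant on $\mathcal U$. Applied to the translates of any $u\in\mathcal U$, this shows that $u'$ is constant. ∎

### 2.3. Flatness and locality of monotone solutions

**Lemma 2.6.** *For all $\eta,M>0$ there are $\delta,M'>0$ with the following property. If $h$ is a monotone solution on the $\delta$-regular interval $[-M',M']$, then $|h(x)-h(0)-s_h(0)x|\le\eta s_h(0)$ for $|x|\le M$.*

*Proof.* Take counterexamples $h_i$ with $\delta_i\to0$, $M_i'\to\infty$, $h_i(0)=0$ and $s_{h_i}(0)=1$. By (2.2), a subsequence converges pointwise to a nondecreasing $u$. The monotone functions $m_{h_i}$ converge almost everywhere to $\frac12(u(\cdot+1)+u(\cdot-1))$. By (2.1) and the root argument above, the convergence of $h_i$ is locally uniform and $u$ solves (2.4). Thus $u(x)=x$, a contradiction. ∎

**Proposition 2.7.** *There are $\delta_1,\ell_1,c,C>0$ such that the following holds for $\delta\le\delta_1$ and $\ell\ge\ell_1$. Let $h$ be a monotone solution on the $\delta$-regular interval $(x-\ell,x+\ell)$. Let $g$ be either another monotone solution there (put $\iota=0$) or the identity (put $\iota=1$). Then*
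$$E(x):=\min_{\alpha,\alpha'}\max_{[x-4,x+4]}|h-\alpha g-\alpha'|\le C(e^{-c\ell}+\iota\delta)\,s_h(x).$$

*Proof.* We claim that for suitable $M,C,\delta_1,\ell_1$,
$$E(x)\le\tfrac14\sup_{|x'-x|\le M}E(x')+C\iota\delta s_h(x). \tag{2.5}$$
After decreasing $\delta_1$ and increasing $\ell_1$, Lemma 2.6 gives $E(x)\le s_h(x)$ and $s_h(x')\le2s_h(x)$ for $|x'-x|\le M$. Thus (2.5) contracts $E/s_h$ by the factor $\frac12$. Iterating $\lfloor(\ell-\ell_1)/M\rfloor$ times proves the proposition.

Suppose the claim fails. Take counterexamples at $x=0$ with $M=C=i$ and $\delta\to0$, normalized by $h(0)=g(0)=0$ and $s_h(0)=s_g(0)=1$. By Lemma 2.6, we can choose them so that $h$ and $g$ are within $1/i$ of the identity on $[-i-4,i+4]$. Let $\tilde g=\alpha g+\alpha'$ be optimal at $0$, so that $(\alpha,\alpha')\to(1,0)$. Put $f_i=(h-\tilde g)/E(0)$.

On each interval $[j-4,j+4]$ with $|j|\le i$, the function $f_i$ is within $4$ of an affine function of $g$. Comparing neighboring intervals shows that the slopes of these affine functions change by $O(1)$ at each step. Hence $|f_i(x)|\le C'(1+x^2)$ for $|x|\le i$.

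By (2.1), $\mathcal L\tilde g=O(\iota\delta\lambda)$. Moreover, $\iota\delta/E(0)\le1/i$. Subtract the equations for $h$ and $\tilde g$ and apply the mean value theorem to $\varphi$. Both functions are nondecreasing and tend to the identity, and $\varphi'$ is continuous. Therefore
$$f_i(x)=\frac1{4\lambda}\sum_{z\in e_x}\varphi'(z-x)\big(f_i(l(z))+f_i(r(z))\big)+o(1),$$
uniformly over vertices in compact sets.

By (2.1) and the local bound on $f_i$, the right-hand side is equicontinuous in $x$ up to $o(1)$. A subsequence thus converges locally uniformly to some $f$ with $f=K*f$. Here $K$ is an even, compactly supported probability density.

Since $\hat K(\xi)\ne1$ for $\xi\ne0$, the tempered distribution $\hat f$ is supported at the origin. So $f$ is a polynomial of degree at most two. It is affine because $K$ has positive variance. It follows that $\min_{\alpha,\alpha'}\max_{[-4,4]}|f_i-\alpha g-\alpha'|\to0$. But this quantity equals $1$, a contradiction. ∎

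We call $P_h=\frac1p\log Q$, interpolated linearly between vertices, the *potential* of $h$.

**Corollary 2.8.** *In the setting of Proposition 2.7, put $\bar\delta=\delta+e^{-c\ell}$ and $s=s_h(x)$. After adjusting $\delta_1$ and $\ell_1$, the following hold.*

1. *$h(t)-h(x)=s(t-x+O(\bar\delta))$ for $|t-x|\le4$, and $Q=\frac{2p}{p+1}\lambda s^p(1+O(\bar\delta))$ at vertices within distance $2$ of $x$.*
2. *If $x<x'$ are consecutive vertices, then $D(x)$ and $-G'(t)$, for $t\in[h(x),h(x')]$, equal $2\lambda s^{p-2}(1+O(\bar\delta))$. Moreover,*
$$h(x')-h(x)\le Cs\,\frac{\#(e_x\triangle e_{x'})}{\lambda},\qquad |P_h(x')-P_h(x)|\le C\Big(\frac{\#(e_x\triangle e_{x'})}{\lambda}\Big)^2. \tag{2.6}$$
3. *If $g$ is another monotone solution, the oscillation of $P_h-P_g$ on $[x-1,x+1]$ is at most $Ce^{-c\ell}$.*

*Proof.* The case $\iota=1$ gives the expansion of $h$. It implies $R(z)=s(1+O(\bar\delta))$ and $m(z)-h(x)=s(z-x+O(\bar\delta))$ for $|z-x|\le3$. The formulas for $Q$, $D$ and $G'$ follow from (2.1), since $\varphi'(t)$ is nondecreasing in $|t|$.

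Proposition 2.4 gives $h(x')-h(x)\le(A^++A^-)/\min|G'|$ and $|G|\le A^++A^-$ on $[h(x),h(x')]$. This proves (2.6).

Finally, the case $\iota=0$ gives $Q_h=\alpha^pQ_g+O(\lambda s^pe^{-c\ell})$ within distance $2$ of $x$, for a single $\alpha>0$. This proves (3). ∎

## 3. The potential of a random point cloud

The following assumptions hold in the rest of the paper. Let $\rho$ be a positive Lipschitz probability density on $[0,1]$. The vertices are either $n$ independent samples from $\rho$ or a Poisson process of intensity $n\rho$. Each vertex generates the hyperedge of all vertices within distance $\varepsilon=\varepsilon_n$, where
$$\varepsilon\to0,\qquad k:=n\varepsilon\gg\log n .$$
Fix $0<a_1<\dots<a_N<1$ with $N\ge2$, and set
$$\beta_n=\frac{\sqrt n}{k^2}=(k^3\varepsilon)^{-1/2},\qquad \sigma_p=\frac{\sqrt3\,(p+1)}{4p},\qquad W(x)=\sigma_p\int_{a_1}^x\rho^{-3/2}\,dB .$$
Constants may now also depend on $\rho$, the points $a_j$ and the labels.

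We dilate by $1/\varepsilon$, so that the radius is $1$ and the intensity is $\lambda(x)=k\rho(\varepsilon x)$. By Chernoff's inequality and a union bound, there is an event $\mathcal G_n$ of probability tending to one on which:

- the interval $I=(3,\varepsilon^{-1}-3)$ is $\delta_n$-regular with $\lambda=\lambda(x)$, for a deterministic sequence $\delta_n\to0$;
- $\#(e_x\triangle e_{x'})\le C\log n$ for all consecutive vertices.

On $\mathcal G_n$, let $h=h_I$ and
$$X_n(x)=P_h(x/\varepsilon)-P_h(a_1/\varepsilon),\qquad x\in[a_1,a_N].$$
Set $X_n=0$ otherwise. To find the limit of $X_n$, we first work under the law $\mathbb P_\lambda$ of a Poisson process on $\mathbb R$ with constant intensity $\lambda\asymp k$.

### 3.1. Hyperedges with a common endpoint

For $z\in V$, let $\nu^\pm(z)$ count the vertices $z'$, including $z$, such that $|z'-z|\le\frac14$ and no vertex lies between $z\pm1$ and $z'\pm1$. In a regular region, $\nu^+(z)$ is almost surely the number of hyperedges with the same right endpoint as $e_z$. Likewise, $\nu^-(z)$ counts those with the same left endpoint. Put
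$$\mu^\pm(J)=\sum_{z\in V\cap J}\nu^\pm(z),\qquad S(J)=\mu^+(J)-\mu^-(J).$$

**Lemma 3.1.** *Under $\mathbb P_\lambda$, for $q\ge2$ and intervals with $|J|\le\lambda$,*
$$\big\|\mu^\pm(J)-3\lambda|J|\big\|_{L^q}\le C_q(1+\lambda|J|)^{1/2}. \tag{3.1}$$
*If $b$ is an integer with $b\to\infty$ and $b=o(\lambda)$, then $\operatorname{Var}S([0,b])=(12+o(1))\lambda b$.*

*Proof.* The Mecke formula gives $\mathbb E_\lambda\mu^\pm(J)=(3-2e^{-\lambda/4})\lambda|J|$. Suppose first that $|J|\le\frac14$. The pairs $(z,z')$ and the points that can lie between $z\pm1$ and $z'\pm1$ then come from disjoint intervals, so they are independent.

Cut $J$ into cells of length $1/\lambda$. Let $Y_{ij}$ count the contributing pairs with $z$ in cell $i$ and $j\le\lambda|z-z'|<j+1$. For fixed $j$, these variables are $O(j+1)$-dependent in $i$. Each pair contributes with conditional probability at most $e^{-j}$, so $\|Y_{ij}\|_{L^q}\le C_qe^{-j/q}$. The Marcinkiewicz–Zygmund inequality and summation over $j$ give (3.1). For longer $J$, apply the same inequality to pieces of length $\frac14$, whose contributions have a bounded range of dependence.

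For the variance, fix $t\in\{0,\frac14,\frac12,\frac34\}$. The restrictions of $V$ to $[j+t,j+t+\frac14)$ rescale to independent unit Poisson processes $\Pi_j$ on $[0,\Lambda]$, where $\Lambda=\lambda/4$. Let $\Phi(\Pi,\Pi')$ count the ordered pairs in $\Pi$ with no point of $\Pi'$ between them. Pairs that straddle two pieces contribute $O(b)$ in $L^2$. Apart from them, $S([0,b])$ is the sum of four independent copies of
$$\sum_{j=0}^{b-1}\big(\Phi(\Pi_j,\Pi_{j+1})-\Phi(\Pi_j,\Pi_{j-1})\big).$$

Use the Hoeffding decomposition $\Phi=\mathbb E\Phi+\Phi_1(\Pi)+\Phi_2(\Pi')+\Psi(\Pi,\Pi')$, where $\Psi$ has mean zero in each argument. The first two terms cancel and the third telescopes. Up to $O(\sqrt\lambda)$ in $L^2$, what remains is the sum of the orthogonal variables $\Psi(\Pi_j,\Pi_{j+1})-\Psi(\Pi_{j+1},\Pi_j)$.

Let $f_{ij}(\mathbf z;\mathbf w)$ be the expected iterated difference of $\Phi$ when $i$ points $\mathbf z$ are added to $\Pi$ and $j$ points $\mathbf w$ are added to $\Pi'$. The Fock space isometry [12] gives
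$$\mathbb E\Psi^2=\sum_{i,j\ge1}\frac1{i!j!}\int f_{ij}^2,\qquad \mathbb E[\Psi(\Pi,\Pi')\Psi(\Pi',\Pi)]=\sum_{i,j\ge1}\frac1{i!j!}\int f_{ij}(\mathbf z;\mathbf w)f_{ji}(\mathbf w;\mathbf z).$$
For $j\ge1$, we have $f_{ij}=0$ if $i\ge3$, and
$$f_{2j}(z,z';\mathbf w)=2(-1)^je^{-|z-z'|}\mathbf 1\{\mathbf w\text{ lies between }z\text{ and }z'\},\qquad f_{1j}=\int_0^\Lambda f_{2j}\,dz'.$$
Thus $f_{1j}$ vanishes unless all of $\mathbf w$ is on one side of $z$. In that case it equals $2(-1)^je^{-\max_r|w_r-z|}$, up to an end effect that contributes $o(\Lambda)$ to the sums.

In the first sum, the terms $(1,j)$ and $(2,j)$ are asymptotic to $8\cdot2^{-j}\Lambda$ and $2\cdot2^{-j}\Lambda$. Hence $\mathbb E\Psi^2\sim10\Lambda$. In the second sum, the supports are disjoint unless $i=j=1$, and that term is asymptotic to $4\Lambda$. Each orthogonal variable therefore has variance $(20-8+o(1))\Lambda$. Multiplying by $4b$ finishes the proof. ∎

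### 3.2. The increment of the potential over one block

Let $\gamma=\frac12$ if $p=2$, and $\gamma=\min\{\frac12,p-2\}$ otherwise. Put $b=\lceil k^{\gamma/10}\rceil$. For $\ell\ge b$, define
$$X^\ell=P_g(b)-P_g(0),\qquad g=h_{(-\ell,b+\ell)},$$
if $(-\ell,b+\ell)$ is $\delta_1$-regular, and $X^\ell=0$ otherwise.

The reflection $x\mapsto b-x$ changes the signs of $X^\ell$ and $S([0,b])$. Both therefore have mean zero under $\mathbb P_\lambda$. Regularity fails with probability at most $C\ell e^{-ck}$. Since $k\gg\log n$, Corollary 2.8 gives, for $b\le\ell\le n$,
$$|X^\ell|\le Cb,\qquad \|X^{2\ell}-X^\ell\|_{L^4(\mathbb P_\lambda)}\le Cb\,(e^{-c\ell}+e^{-ck}). \tag{3.2}$$

**Lemma 3.2.** *For large $k$,*
$$\Big\|X^b-\frac{p+1}{8p\lambda^2}S([0,b])\Big\|_{L^4(\mathbb P_\lambda)}\le k^{-3/2}b^{1/4}.$$

*Proof.* Write $U\prec v$, or $U=O_\prec(v)$, if $\mathbb P_\lambda(|U|>k^\eta v)=O(k^{-q})$ for all $\eta,q>0$. Each estimate below holds simultaneously for all locations involved.

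The interval $(-b,2b)$ is $\delta$-regular with the constant $\lambda$, for some $\delta\prec k^{-1/2}$. Its gaps are $O_\prec(1/k)$. By (3.1) and a union bound over a grid of mesh $1/k$, its subintervals satisfy
$$\#(V\cap J)\prec1+k|J|,\qquad \mu^\pm(J)-3\lambda|J|\prec(1+k|J|)^{1/2}. \tag{3.3}$$

*Step 1: first estimates.* Multiply $g$ by a constant so that $P_g(0)=\frac1p\log Q_0$, where $Q_0=\frac{2p}{p+1}\lambda$. By (2.6), $P_g$ changes by $O_\prec(k^{-2})$ across each gap. Hence $Q/Q_0-1\prec b/k$ on $[-4,b+4]$, and Corollary 2.8 gives $s_g-1\prec k^{-1/2}$ there. By (2.6) again, $g$ changes by $O_\prec(1/k)$ across each gap.

For consecutive vertices $x<x'$ and $t\in[g(x),g(x')]$, we claim that
$$|G'(t)+D(x)|+|D(x')-D(x)|\prec k^{1/2-\gamma}. \tag{3.4}$$
The vertices of $e_x\triangle e_{x'}$ contribute $O_\prec(1)$. It remains to bound the change of $\sum_z\varphi'(m(z)-t)$ when $t$ moves by $O_\prec(1/k)$.

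For $p=2$ or $p\ge3$, this change is $O_\prec(1)$ because $\varphi'$ is locally Lipschitz. Let $2<p<3$. There are $O_\prec(k^{1/2})$ terms with $|z-x|\le C\delta$, and each changes by $O_\prec(k^{2-p})$. The other terms satisfy $|m(z)-t|\ge\frac12|z-x|$. Their total change is $O_\prec(k^{-1}\sum|z-x|^{p-3})=O_\prec(1)$. This proves (3.4).

Consequently, on $[-2,b+2]$ the functions $f_1=R^{2p-2}-1$ and $f_2=2\lambda/D-1$ satisfy
$$f_i\prec k^{-1/2},\qquad f_i(z)-f_i(z')\prec k^{-1/2-\gamma}(1+k|z-z'|). \tag{3.5}$$

*Step 2: one gap.* By Proposition 2.4,
$$-\int_{g(x)}^{g(x')}GG'\,dt=\tfrac12\big((A^+)^2-(A^-)^2\big).$$
The interval of integration has length $O_\prec(1/k)$, and $G\prec1$ on it. Thus (2.3) and (3.4) give
$$Q(x')-Q(x)=\frac p2\Big(\frac{(A^+)^2}{D(x)}-\frac{(A^-)^2}{D(x')}\Big)+O_\prec(k^{-3/2-\gamma}).$$
Among the $O_\prec(1)$ vertices with $r(z)=x$, the values $R(z)$ differ by $O_\prec(1/k)$. Hence
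$$(A^+)^2=\sum_{r(z)=x}\nu^+(z)R(z)^{2p-2}+O_\prec(1/k),$$
and similarly for $A^-$.

*Step 3: summation.* Let $\Delta Q$ be the increment of $Q$ from the first to the last vertex of $[0,b]$. Summing over the $O_\prec(bk)$ gaps and using (3.5), we obtain
$$\begin{aligned}\frac{4\lambda}p\Delta Q={}&\int_{-1}^{b-1}\big(1+f_1(z)+f_2(z+1)\big)\,d\mu^+\\&-\int_1^{b+1}\big(1+f_1(z)+f_2(z-1)\big)\,d\mu^-+O_\prec(bk^{1/2-\gamma}).\end{aligned}$$
In the terms containing $f_1$ or $f_2$, we replace $d\mu^\pm$ by $3\lambda\,dz$. To bound the error, freeze $f_i$ on intervals of length $M/k$, where $M=k^{2\gamma/3}$. By (3.3) and (3.5), the error is
$$O_\prec\Big(\frac{bk}M\big(k^{-1/2}M^{1/2}+k^{-1/2-\gamma}M^2\big)\Big)=O_\prec(bk^{1/2-\gamma/3})=O_\prec(k^{1/2}).$$
The two integrals of $f_2$ now cancel exactly. Those of $f_1$ cancel except on two intervals of length $2$, which contribute $O_\prec(k^{1/2})$. By (3.3), the remaining terms equal $S([0,b])+O_\prec(k^{1/2})$. Therefore
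$$X^b=\frac{\Delta Q}{pQ_0}+O_\prec(b^2k^{-2})=\frac{p+1}{8p\lambda^2}S([0,b])+O_\prec(k^{-3/2}).$$
By (3.1) and (3.2), the eighth moments are polynomially bounded in $k$. The exceptional events are thus negligible in $L^4$, and the lemma follows. ∎

### 3.3. The Brownian limit

**Proposition 3.3.** *If $\beta_n\to\beta\in[0,\infty)$, then $X_n\to\beta W$ in law in $C[a_1,a_N]$. If $\beta_n\to\infty$, then $X_n/\beta_n\to W$ in law.*

*Proof.* If $k>n^{3/5}$, then $\beta_n\to0$, and (2.6) gives $\sup|X_n|\le Cnk^{-2}\log^2n\to0$ on $\mathcal G_n$. By passing to subsequences, we may assume $k\le n^{3/5}$. We treat the Poisson sample first.

*Step 1: freezing the density.* Cover $[a_1/\varepsilon,a_N/\varepsilon]$ by $O(1/(b\varepsilon))$ consecutive blocks $I_j$ of length $b$. Let $\lambda_j$ be the intensity at the left end of $I_j$, and let $X_j^\ell$ be the variable $X^\ell$ translated to $I_j$.

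Let $b\le\ell\le n^{1/20}$. On the $3\ell$-neighborhood of $I_j$, the $\chi^2$-divergence of the true law from $\mathbb P_{\lambda_j}$ is
$$\exp\Big(\int\frac{(\lambda(x)-\lambda_j)^2}{\lambda_j}\,dx\Big)-1\le Ck\ell^3\varepsilon^2=o(1). \tag{3.6}$$
Suppose $Y_j$ depends only on this neighborhood, and under $\mathbb P_{\lambda_j}$ has mean zero and $L^4$ norm at most $K$. By Cauchy–Schwarz, $|\mathbb EY_j|\le CK(k\ell^3)^{1/2}\varepsilon$ and $\mathbb EY_j^2\le CK^2$.

Split the indices into $O(\ell/b)$ classes of independent variables. Doob's inequality gives
$$\Big\|\max_i\Big|\sum_{j\le i}Y_j\Big|\Big\|_{L^2}\le\frac{CK}b\big(\ell^{1/2}\varepsilon^{-1/2}+\ell^{3/2}k^{1/2}\big). \tag{3.7}$$

*Step 2: reduction to $S$.* Let $\ell_*$ be the first of $b,2b,4b,\dots$ that exceeds $\log^2n$. On $\mathcal G_n$, Corollary 2.8(3) shows that the increment of $P_h$ over $I_j$ differs from $X_j^{\ell_*}$ by at most $Cbe^{-c\ell_*}$. These errors sum to $o(1)$.

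By (2.6), the oscillation of $P_h$ within a block is at most $Cbk^{-1}\log^2n$. This is $o(1)$ if $k\ge n^{1/10}$, and $o(\beta_n)$ otherwise.

Put $Z_j=\frac{p+1}{8p\lambda_j^2}S(I_j)$. For $Y_j=X_j^b-Z_j$, Lemma 3.2 bounds (3.7) by $C(\beta_nb^{-1/4}+b^{3/4}/k)$. For $Y_j=X_j^{2\ell}-X_j^\ell$, use (3.2). The resulting bounds, summed over the dyadic scales $\ell<\ell_*$, are $O(k^{-10}\varepsilon^{-1/2})$. Hence, uniformly in $x$ and in probability,
$$X_n(x)=\sum_{j:\,I_j\subset[0,x/\varepsilon]}Z_j+o(1+\beta_n). \tag{3.8}$$

*Step 3: the invariance principle.* By (3.1) and (3.6), $\sum_j|\mathbb EZ_j|\le Cb/k\to0$, so we may center the variables.

Remove the last three units of $I_j$, leaving an interval $I_j'$ and a corresponding variable $Z_j'$. Since $S(J)$ depends only on points within distance $\frac54$ of $J$, the $Z_j'$ are independent. The removed parts are also independent of one another, with total variance $O(\beta_n^2/b)$. They are negligible by Doob's inequality.

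Lemma 3.1 and (3.6) give $\mathbb E|Z_j'|^4\le Cb^2k^{-6}$ and
$$\operatorname{Var}Z_j'=(1+o(1))\Big(\frac{p+1}{8p}\Big)^2\frac{12b}{\lambda_j^3}=(1+o(1))\frac{\sigma_p^2b}{\lambda_j^3}.$$
The variances up to position $x/\varepsilon$ sum to $\beta_n^2\big(\sigma_p^2\int_{a_1}^x\rho^{-3}+o(1)\big)$, and Lyapunov's condition holds. By the invariance principle for independent triangular arrays, the centered partial sums divided by $\beta_n$ converge to $W$. Together with (3.8), this proves the Poisson case.

*Step 4: a sample of size $n$.* All block variables depend only on the points in a fixed compact subinterval of $(0,1)$, in the original units. Let $\xi_n$ be the standardized number of these points. On this subinterval, the law of the independent sample has a density $\psi_n(\xi_n)$ with respect to the Poisson law. By the local central limit theorem, $\psi_n$ converges uniformly to a bounded continuous function. The error estimates in probability therefore remain valid.

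Under $\mathbb P_{\lambda_j}$, the variables $S(I_j')$ and $\#(V\cap I_j')$ are uncorrelated, because one is odd and the other even under reflection. By (3.6), their correlation under the true Poisson law tends to zero. Step 3, applied to these pairs, shows that the partial sums and $\xi_n$ converge jointly to independent limits. Weighting by $\psi_n(\xi_n)$ thus leaves the limit law unchanged. ∎

## 4. Data interpolation in 1D

We return to the original units and keep the assumptions of Section 3. Assign the label $y_j$ to the vertex nearest to $a_j$, and assume that the $y_j$ are not all equal. Let $u_n$ solve (1.1), extended linearly between vertices and by constants beyond them. Its definition outside $\mathcal G_n$ does not matter.

### 4.1. The three regimes

For $0\le\beta<\infty$ and $x\in[a_j,a_{j+1}]$, set
$$u^\beta(x)=y_j+(y_{j+1}-y_j)\,\frac{\int_{a_j}^x\rho^{-1/p}e^{\beta W}}{\int_{a_j}^{a_{j+1}}\rho^{-1/p}e^{\beta W}} .$$
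Almost surely, $W$ has a unique maximizer $\theta_j$ on $[a_j,a_{j+1}]$, and it is an interior point. Let $u^\infty$ equal $y_j$ on $[a_j,\theta_j)$ and $y_{j+1}$ on $[\theta_j,a_{j+1}]$. Extend all these functions by $y_1$ on $[0,a_1]$ and by $y_N$ on $[a_N,1]$.

The function $u^0$ is deterministic and solves $(\rho^2|u'|^{2p-1}u')'=0$ away from the labels. If $\rho\equiv1$, the ratios $(\theta_j-a_j)/(a_{j+1}-a_j)$ are independent and arcsine distributed.

**Theorem 4.1.** *Let $p\ge2$ and $(\log n)/n\ll\varepsilon_n\ll1$.*

1. *If $n^{3/4}\varepsilon_n\to\infty$, then $u_n\to u^0$ uniformly, in probability.*
2. *If $n^{3/4}\varepsilon_n\to t\in(0,\infty)$, then $u_n\to u^\beta$ in law in $C[0,1]$, with $\beta=t^{-2}$.*
3. *If $n^{3/4}\varepsilon_n\to0$, then $u_n\to u^\infty$ in law in $L^1(0,1)$.*

*In particular, $u_n$ converges in probability in $L^1(0,1)$ to a deterministic function if and only if $n^{3/4}\varepsilon_n\to\infty$.*

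*Proof.* By Skorokhod's representation, we may assume that $\mathcal G_n$ holds for all large $n$ and that the convergence in Proposition 3.3 is almost sure.

Put $w_n=\rho^{-1/p}e^{X_n}$. By Corollary 2.8(1), there is $c_n>0$ such that $s_h(x/\varepsilon)=(1+o(1))c_nw_n(x)$ uniformly on $[a_1,a_N]$. The same corollary gives $h(z')-h(z)=(1+o(1))\int_z^{z'}s_h$ for $1\le z'-z\le2$. Adding these increments, we obtain, for $x'-x\ge\varepsilon$,
$$h(x'/\varepsilon)-h(x/\varepsilon)=(1+o(1))\frac{c_n}\varepsilon\int_x^{x'}w_n,\qquad \omega(x/\varepsilon)\le Cc_nw_n(x). \tag{4.1}$$

If $\beta_n\to\beta<\infty$, then $w_n\to\rho^{-1/p}e^{\beta W}$ uniformly. In Lemma 2.2 we then have $\eta\to0$ and $\tilde u\to u^\beta$ uniformly. This proves (1) and (2).

If $\beta_n\to\infty$, then for fixed $x<x'$,
$$\frac1{\beta_n}\log w_n(x)\to W(x),\qquad \frac1{\beta_n}\log\int_x^{x'}w_n\to\max_{[x,x']}W. \tag{4.2}$$
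Since $W(\theta_j)$ exceeds both $W(a_j)$ and $W(a_{j+1})$, we again have $\eta\to0$. By (4.1) and (4.2), $\tilde u\to u^\infty$ locally uniformly away from the points $\theta_j$. The same holds for $u_n$, and bounded convergence gives (3).

Finally, suppose $\beta_n\not\to0$. Along a subsequence, $\beta_n\to\beta\in(0,\infty]$. The limit $u^\beta$ is not deterministic, since $y_j\ne y_{j+1}$ for some $j$. ∎

**Remark 4.2.** The theorem also holds for Euclidean balls on a smooth embedded arc of unit length in $\mathbb R^d$. In arclength, the next point at distance $\varepsilon$ from $x$ is $f(x)=x+\varepsilon+O(\varepsilon^3)$, with the error bounded in $C^1$. Let $\psi$ map $[0,f(0)]$ linearly onto $[0,\varepsilon]$, and extend it by $\psi\circ f=\psi+\varepsilon$. Then $\psi'=1+O(\varepsilon^2)$, and $\psi$ carries the hypergraph exactly to an $\varepsilon$-ball hypergraph on the line. The density and the label positions change by $O(\varepsilon^2)$, which affects none of the estimates above.

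### 4.2. The energy and the fixed-point iteration

Equation (1.1) was designed to imitate the minimizers of $F_H^{con}$ at low cost. Below the threshold it loses both properties.

Consider the iteration $u^{(t+1)}=Tu^{(t)}$ on $V\setminus L$, with the labels held fixed and $u^{(0)}=\min_jy_j$ on $V\setminus L$. For $p=2$, this is the monotone scheme of [4].

**Theorem 4.3.** *Let $p\ge2$ and $(\log n)/n\ll\varepsilon_n\ll n^{-3/4}$.*

1. *With probability tending to one, every minimizer $v$ of $F_H^{con}$ satisfies $|v(x)-v(x')|\le C(|x-x'|+\varepsilon_n)^{1-1/p}$ on $V$. In contrast, $F_H(u_n)/\min F_H^{con}\to\infty$ in probability.*
2. *If $\log t_n=o(\beta_n)$, then $u^{(t_n)}$ converges to the constant $\min_jy_j$ in $L^1(a_1,a_N)$, in probability. In particular, if $\varepsilon_n\le n^{-3/4-c}$ for some $c>0$, no polynomial number of iterations approximates $u_n$.*

*Proof.* We use the same representation as before.

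(1) A Lipschitz interpolant of the labels shows that $\min F_H^{con}\le Cn\varepsilon^p$. Join two vertices $x<x'$ by a chain of vertices, always taking the longest step of length at most $\varepsilon/2$. On $\mathcal G_n$, each step lies in at least $ck$ hyperedges, and each hyperedge contains $O(1)$ steps. Hölder's inequality gives, for every $v$,
$$F_H(v)\ge cn\varepsilon^p\,\frac{|v(x')-v(x)|^p}{(x'-x+\varepsilon)^{p-1}} .$$
This proves the estimate for minimizers. Now apply it to $u_n$ on an interval of fixed length $r$ around a jump of $u^\infty$. The lower limit of the energy ratio is at least $cr^{1-p}$, and $r$ can be arbitrarily small.

(2) Fix $x\in(a_j,a_{j+1})$. In dilated units, let $x_0$ be the vertex nearest to $x/\varepsilon$. Put
$$g=\kappa_+(h-h(x_0))_++\kappa_-(h(x_0)-h)_+,\qquad \tau=\max\{\kappa_+,\kappa_-\}\,\omega(x_0),$$
where $\kappa_\pm$ are chosen so that $g=Y$ at the two neighboring labels.

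Between these labels, $Tg=g$ at distance greater than $2$ from $x_0$, and $Tg\le\tau$ at the other vertices. At and beyond these labels, $g\ge Y$. Since the iterates stay between the extreme labels, induction gives
$$0\le u^{(t)}-\min_iy_i\le g+t\tau .$$
At $x/\varepsilon$, the right-hand side is at most $(t+1)\tau$. By (4.1) and (4.2), almost surely,
$$\limsup_{n\to\infty}\frac{\log\tau}{\beta_n}\le W(x)-\min\Big\{\max_{[a_j,x]}W,\ \max_{[x,a_{j+1}]}W\Big\}<0 .$$
Hence $(t_n+1)\tau\to0$, and integration over $x$ gives the convergence. The last assertion follows because $\beta_n\ge n^{2c}$ and $u^\infty$ is not constant on $(a_1,a_N)$. ∎

## 5. Conclusion

For $p\ge2$, the simplified hypergraph $p$-Laplacian equation on one-dimensional $\varepsilon_n$-ball hypergraphs is consistent exactly when its hyperedges contain many more than $n^{1/4}$ points. With fewer points, the simplification creates random jumps that the original regularization does not have.

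The range $1<p<2$ and intrinsic dimensions $d\ge2$ are not treated here. Neither is the $k_n$-nearest neighbor hypergraph used in the experiments of [4]. In that hypergraph, two hyperedges share a right endpoint exactly when they share a left endpoint, so the analogue of $S$ vanishes. A formal expansion of (2.3) to the next order suggests the threshold $k_n\asymp n^{1/5}$ for $p=2$. We leave this as a conjecture.
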